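# The complexity of canonical extensions of nonmonotonic inference operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Freund and D. Lehmann [7] extended finitary cumulative inference operations to infinite sets of premises by iterating a transform $\omega$ times. We ask how complicated this canonical extension can be, and when the iteration stops. In classical propositional calculus, for a decidable operation and a decidable set of premises, the formulas that are not inferred are recursively enumerable in true second-order arithmetic. We construct a computable, strongly cumulative operation that attains this bound. If ZFC is consistent, one of its inferences is independent of ZFC. In a countable language the transfinite iteration stops by stage $\omega_1$, and for our operation it stops no earlier. We also define another cumulative extension, which needs no connectives and agrees with the canonical one whenever the first transform changes nothing. It is $\Pi^1_1$ for decidable propositional operations.

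## 1 Introduction

The nonmonotonic consequence relations of Kraus, Lehmann and Magidor [11] draw conclusions from finitely many premises. Freund and Lehmann [7] studied how such a finitary operation $\mathcal F$ may be extended to arbitrary sets. Their first approximation $\mathcal C_0$ infers a formula from $X$ if $\mathcal F$ infers it from all sufficiently large finite sets of logical consequences of $X$. By an example of Schlechta [14], $\mathcal C_0$ need not be cumulative. They therefore apply a *transform* repeatedly, obtaining $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$. The intersection $\mathcal C_\omega$ is the *canonical extension*. They remark that the iteration could be continued through the ordinals.

Every step of this construction is explicit. If we can compute $\mathcal F$ and decide membership in $X$, what does it take to know $\mathcal C_\omega(X)$? And how many steps pass before the transform has no further effect?

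Earlier work concentrates on the properties of extensions and on cases in which no iteration is needed. In classical propositional calculus, $\mathcal C_0=\mathcal C_1$ if $\mathcal F$ is distributive or comes from a finite Poole system [7]. For decidable $\mathcal F$ and $X$, the set $\mathcal C_\omega(X)$ is then $\Sigma^0_2$. Freund [6] studied *supracompact* operations, which are those equal to their transform. He showed that every cumulative operation contains a supracompact cumulative one with the same finitary restriction. Kaluzhny and Lehmann [10] characterized $\mathcal C_0$ for deductive operations, and Herre [8] studied other notions of compactness and extension. We know of no study of the complexity or the length of the iteration.

We shall see that, without distributivity, both are as large as the definitions allow. There is a single computable, strongly cumulative finitary operation on classical propositional calculus with the following properties.

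1. For a decidable set $X$, the complement of $\mathcal C_\omega(X)$ is recursively isomorphic to the Turing jump of true second-order arithmetic. No decidable operation and decidable set can do worse.
2. For a decidable set $X$ and a formula $a$, ZFC proves that $a\in\mathcal C_\omega(X)$ iff every real is constructible.
3. The iteration stops exactly at $\omega_1$. Up to continuous preimages, its countable stages define exactly the $\sigma$-projective sets, and its limit is not $\sigma$-projective.

Cumulativity alone does not force this complexity. In every language there is a least operation that contains $\mathcal C_1$ and satisfies Cut. We show that it is a cumulative extension of $\mathcal F$ contained in $\mathcal C_0$, so it is at least as close to $\mathcal C_0$ as the canonical extension is. For decidable propositional $\mathcal F$ it is $\Pi^1_1$. For some computable $\mathcal F$, no cumulative operation between $\mathcal C_1$ and $\mathcal C_0$ is Borel.

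Exact complexity results are known for several particular formalisms. Stratified programs reach every level of the arithmetical hierarchy [4]. The well-founded semantics [16] and grounded argumentation [3] reach $\Pi^1_1$. Circumscription over countable models reaches $\Pi^1_2$ [15]. In our setting the language is propositional and inference from finite sets is decidable, so all the complexity comes from the extension.

## 2 Plan of this paper

Section 3 recalls the definitions, and Section 4 proves the upper bounds, which are routine.

Section 5 contains the main construction: a finitary operation whose iterated transforms evaluate well-founded games with real moves. Section 6 derives the lower bounds.

Section 7 studies the alternative extension, and Section 8 concludes.

Our examples are built in languages without connectives. Appendix A transfers them to classical propositional calculus.

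## 3 Background

A *language* is a set $\mathcal L$ of formulas with a compact Tarskian consequence operation $Cn$. It is *bare* if $Cn$ is the identity. *Classical propositional calculus* has the variables $p_0,p_1,\dots$. A *theory* is a set closed under $Cn$. We write $A\subseteq_f X$ for finite inclusion and $\mathcal C(X,Y)$ for $\mathcal C(X\cup Y)$. Operations are compared pointwise. "Almost all" means all but finitely many.

An operation $\mathcal C:2^{\mathcal L}\to2^{\mathcal L}$ is *supraclassical* if $Cn(X)\subseteq\mathcal C(X)$ for all $X$. It satisfies *Cut* if $Y\subseteq\mathcal C(X)$ implies $\mathcal C(X,Y)\subseteq\mathcal C(X)$. It is *cumulative* if it is supraclassical and $Y\subseteq\mathcal C(X)$ implies $\mathcal C(X,Y)=\mathcal C(X)$. The values of a cumulative operation are theories.

The same terms apply to *finitary* operations, which are defined on finite sets only. A supraclassical finitary $\mathcal F$ is *strongly cumulative* if, whenever $A_i\subseteq\mathcal F(A_{i+1})$ for all $i$ modulo $n$, the sets $\mathcal F(A_i)$ are all equal. This implies cumulativity. We call $\mathcal F$ *decidable* if the relation $a\in\mathcal F(A)$ is decidable. We call it *computable* if a finite set generating $\mathcal F(A)$ can be computed from $A$.

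**Definition 3.1** [7]. Let $\mathcal F$ be a cumulative finitary operation and $\mathcal C$ a supraclassical operation. The operation $\mathcal C_0$ and the *transform* $\mathcal C'$ are given by

$$a\in\mathcal C_0(X)\iff\exists A\subseteq_fX\ \forall Z\ \big(A\subseteq Z\subseteq_f Cn(X)\Rightarrow a\in\mathcal F(Z)\big),$$

$$a\in\mathcal C'(X)\iff\exists A\subseteq_fX\ \forall Z\ \big(A\subseteq Z\subseteq\mathcal C(X)\Rightarrow a\in\mathcal C(Z)\big).$$

Put $\mathcal C_{\alpha+1}=\mathcal C_\alpha'$, and $\mathcal C_\lambda=\bigcap_{\alpha<\lambda}\mathcal C_\alpha$ for limit $\lambda$. The *canonical extension* of $\mathcal F$ is $\mathcal C_\omega$.

We call a set $A$ as in this definition a *witness*. Any larger finite subset of $X$ is again a witness.

We use the following facts from [7, Section 4.3]. In every language, $\mathcal C_0$ is supraclassical and extends $\mathcal F$. The transform of a supraclassical $\mathcal C$ is supraclassical and contained in $\mathcal C$, so the $\mathcal C_\alpha$ decrease. If the language has implication, $\mathcal C_\omega$ is a cumulative extension of $\mathcal F$.

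A *real* is an element of $2^\omega$. For a real $r$, let $\mathrm{Th}(r)$ be the set of true sentences of second-order arithmetic with a constant for $r$, and let $J(r)$ be its Turing jump. For recursion theory and descriptive set theory we refer to [13, 12].

The *$\sigma$-projective* subsets of the spaces $(2^\omega)^m$ are generated from the open sets by complements, countable unions, projections and continuous preimages; see [2]. For countable $\mathcal L$, an operation $\mathcal C$ is called Borel, or $\sigma$-projective, if each set $\{X:a\in\mathcal C(X)\}$ is.

**Lemma 3.1.** *Let $\Gamma$ be the class of Borel sets or the class of $\sigma$-projective sets. If every subset of $2^\omega$ in $\Gamma$ is a continuous preimage of $E\subseteq2^\omega$, then $E\notin\Gamma$.*

**Proof.** A continuous self-map of $2^\omega$ is given by a sequence of clopen sets. So these maps can be listed as $f_p$, for $p\in2^\omega$, with $(p,r)\mapsto f_p(r)$ Borel. If $E\in\Gamma$, then $\{p:f_p(p)\notin E\}$ is in $\Gamma$. But it differs from every $f_p^{-1}(E)$. ∎

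## 4 Upper bounds

**Theorem 4.1.** *Let $\mathcal F$ be a cumulative finitary operation on a countable language. Then $\mathcal C_{\omega_1+1}=\mathcal C_{\omega_1}$, and $\mathcal C_\alpha$ is $\sigma$-projective for every countable $\alpha$.*

**Proof.** Suppose $a\notin\mathcal C_{\omega_1+1}(X)$. For each $A\subseteq_fX$, choose $Z_A$ with $A\subseteq Z_A\subseteq\mathcal C_{\omega_1}(X)$ and $a\notin\mathcal C_{\omega_1}(Z_A)$. There are countably many $A$, so one countable $\beta$ satisfies $a\notin\mathcal C_\beta(Z_A)$ for all of them. Since $Z_A\subseteq\mathcal C_\beta(X)$, we get $a\notin\mathcal C_{\beta+1}(X)$. Hence $a\notin\mathcal C_{\omega_1}(X)$.

The operation $\mathcal C_0$ is Borel, by compactness of $Cn$. Each later countable stage is defined from earlier ones by countable Boolean operations and quantification over sets of formulas. ∎

**Theorem 4.2.** *Let $\mathcal F$ be a decidable cumulative finitary operation on classical propositional calculus, and let $X$ be recursive in $r$. Then $\mathcal L\setminus\mathcal C_\omega(X)$ is recursively enumerable in $\mathrm{Th}(r)$.*

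**Proof.** Unfolding Definition 3.1 gives, computably in $n$ and $a$, a sentence of second-order arithmetic with parameter $r$ that expresses $a\notin\mathcal C_n(X)$. One searches for an $n$ for which it is true. ∎

## 5 An operation that evaluates games

### 5.1 Introduction and plan

Conclusions are only ever lost along the iteration. A formula is lost at $X$ after it has been lost at suitable sets $Z$, and this provides an existential quantifier over reals. The difficulty is to obtain negation.

We use the requirement that $Z$ be included in the shrinking set $\mathcal C_\alpha(X)$. A position of a game reports that it is true by losing a *signal*. The loss is caused by a *clock*, which is reached through a set of formulas called the *gate*. The signal of every next position is this same gate. If some next position is true, the gate disappears before the clock runs out, and the signal survives. Simulating negation by waiting is familiar from inflationary Datalog [1]. Here the wait is transfinite, and we must also control all the unintended sets $Z$ that the transform inspects.

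### 5.2 Codes

For each $k\ge0$, fix a computable list $E^k_0,E^k_1,\dots$ of the clopen subsets of $(2^\omega)^k$ in which each occurs infinitely often. A *code* is a real $z$, read as a function on $\omega^{<\omega}\times\omega$. It determines a tree and a family of open sets:

$$T=\{t: z(t',0)=1\text{ for all }t'\sqsubseteq t\},\qquad U_t=\bigcup\{E^{|t|}_m:z(t,m+1)=1\}.$$

The *weight* $w(t)$ is $0$ if $t\notin T$, and $\infty$ if $t$ lies on an infinite branch of $T$. Otherwise it is the countable ordinal defined recursively by

$$w(t)=\sup_i\,\big(w(t^\frown i)+4\big).\tag{1}$$

With $\infty$ above all ordinals and $\infty+1=\infty$, equation (1) holds for every $t\in T$. We write $w(z)$ for the weight of the empty sequence.

A *position* is a tuple $(t;y_1,\dots,y_k)$, where $|t|=k$ and the $y_l$ are reals. It is *legal* if $t\in T$ and $\bar y\in U_t$. By recursion on the weight, it is *true* if it is legal, $w(t)<\infty$, and no position $(t^\frown i;\bar y,y)$ is true. The code is *true* if its empty position is true. These games are a variant of the decoding games of [2].

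**Lemma 5.1.**

1. *From a sentence $\varphi$ of second-order arithmetic with parameter $r$ one can compute, with oracle $r$, a code of finite weight that is true iff $\varphi$ holds.*
2. *For every $\sigma$-projective $R\subseteq2^\omega$ there is a continuous map $r\mapsto z_r$ such that all $z_r$ have the same countable weight, and $z_r$ is true iff $r\in R$.*
3. *There are true codes of arbitrarily large countable weight.*

**Proof.** For item 1, put $\varphi$ in prenex form and add dummy quantifiers, to obtain
$$\neg\exists i_1\exists y_1\ \neg\exists i_2\exists y_2\cdots\neg\exists i_k\exists y_k\ \theta(\bar\imath,\bar y,r)$$
with $\theta$ quantifier-free. Take $T=\omega^{\le k}$. Let $U_t$ be the whole space if $|t|<k$, and the clopen set $\{\bar y:\theta(t,\bar y,r)\}$ if $|t|=k$. The weight is $4(k+1)$.

For item 2, call $R\subseteq(2^\omega)^m$ *represented* if there are a nonempty well-founded tree $T$ and open sets $V_t\subseteq(2^\omega)^{m+|t|}$ with the following property: $r\in R$ iff the empty position is true when $U_t$ is the section of $V_t$ at $r$.

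Open sets are represented with a one-node tree, and continuous preimages of represented sets are represented. If $R_0,R_1,\dots\subseteq(2^\omega)^{m+1}$ are represented, so is $\{r:\neg\exists i\,\exists y\ (r,y)\in R_i\}$: place their trees under a new root. This operation generates complements, countable unions and projections, so every $\sigma$-projective set is represented.

Given a representation of $R\subseteq2^\omega$, put $z_r(t,0)=1$ iff $t\in T$. Put $z_r(t,m+1)=1$ iff $t\in T$ and $[r{\restriction}m]\times E^{|t|}_m\subseteq V_t$. Since each clopen set is listed infinitely often, the open sets of $z_r$ are the required sections.

For item 3, take a well-founded tree of large rank and let only the empty position be legal. ∎

### 5.3 The language and its configurations

Let $L_k$ be the set of $(k+1)$-tuples $u$ of binary strings of a common length $|u|\ge1$. Order it by length and then lexicographically. For the rest of Section 5 we work in the bare language
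$$\mathcal L=\{q_0,q_1,\dots\}\cup L_0\cup L_1\cup\cdots.$$
For $k\ge1$, the *gate* $G_k$ consists of the members of $L_k$ whose last coordinate begins with $1$. For a real $y$, write $\langle i,y\rangle$ for the real $0^{i+1}1y$.

A *configuration of depth $k$* is a tuple $c=(n_0,\dots,n_{k-1};x_0,\dots,x_k)$ of positive integers and reals. Its *children* are the configurations
$$c^\frown(n,y)=(n_0,\dots,n_{k-1},n;\ x_0,\dots,x_k,y).$$
Each configuration has a *signal* $\mathrm{sig}(c)\subseteq\mathcal L$ and a *delay* $\pi(c)$, defined as follows.

**Game configurations** are those in which $x_1,\dots,x_k$ all begin with $0$. Suppose $x_0=\langle i,\langle j,z\rangle\rangle$ and $x_l=\langle i_l,y_l\rangle$ for $1\le l\le k$. Then $c$ stands for the position $(t;y_1,\dots,y_k)$ of the code $z$, where $t=(i_1,\dots,i_k)$. We call $c$ legal, or true, if this position is. No other configuration is legal or true.

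The delay of a game configuration is $w(t)$ if it is legal, and $\infty$ otherwise. Its signal is $G_k$ if $k\ge1$. For $k=0$, the signal is $\{q_i\}$ if $x_0=\langle i,\langle j,z\rangle\rangle$, and is empty if $x_0$ is not of this form.

**Clock configurations** are all the others. Let $h\ge1$ be least such that $x_h$ begins with $1$. The *owner* of $c$ is its ancestor of depth $h-1$, and $c$ has the signal of its owner. If the owner is not legal, $\pi(c)=\infty$.

Otherwise let $t$ be the node of the owner's position. Start from the pair $(\{t\},0)$ and apply the following rule for $n=n_h,\dots,n_{k-1}$ in turn:
$$(M,l+1)\mapsto(M,l),\qquad (M,0)\mapsto(\{t'^\frown i:t'\in M,\ i\le n\},\,3).$$
If the result is $(M,l)$, put $\pi(c)=\max_{t'\in M}w(t')+l$. A clock configuration *rings* if its delay is $0$.

Note that the signal of a configuration of depth $k$ never meets $L_{k+1}$.

**Lemma 5.2.**

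1. *Let $c$ be a game configuration. Then $\pi(c)\ge4$, and its clock children have the same delay and signal as $c$. The delay and the truth of $c^\frown(n,y)$ do not depend on $n$.*
2. *A game configuration $c$ with $\pi(c)<\infty$ is true iff it has no true child. Any true child $d$ satisfies $\pi(d)+4\le\pi(c)$.*
3. *Let $c$ be a clock configuration. Its children are clock configurations with the same signal, and the delay $\pi_n$ of $c^\frown(n,y)$ does not depend on $y$. If $0<\pi(c)<\infty$, then $\pi_n<\pi(c)$ for all $n$. If $\pi_n\le\gamma$ for infinitely many $n$, then $\pi(c)\le\gamma+1$.*

**Proof.** Items 1 and 2 follow directly from the definitions and (1).

For item 3, the case of an illegal owner is trivial. Otherwise $\pi_n$ is nondecreasing in $n$, so it suffices to show that $\pi(c)=\sup_n(\pi_n+1)$ when $\pi(c)>0$. This is clear if the pair of $c$ is $(M,l+1)$. If it is $(M,0)$, then $M$ meets $T$. We apply (1) to the nodes of $M\cap T$, noting that the children of the other nodes have weight $0$. ∎

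### 5.4 Definition and first properties of the operation

A *truncation* of a tuple of strings or reals is obtained by cutting all coordinates to the same positive finite length. For $v\in L_{k+1}$, let $v^-\in L_k$ be $v$ without its last coordinate. If $u\in L_k$ or $u\in(2^\omega)^{k+1}$, put
$$N(u)=\{v\in L_{k+1}:v^-\text{ is a truncation of }u\}.$$
This set is finite when $u\in L_k$.

A clock configuration rings iff its owner is legal and its pair is $(M,0)$ with $M\cap T=\emptyset$. When this holds, it can be verified from finitely many bits. So fix an algorithm that, for $k\ge1$, halts exactly when $c$ rings and $a\in\mathrm{sig}(c)$. Its input is $a$, the numbers $n_0,\dots,n_{k-1}$ and the first bit of $x_k$. Its oracles are $x_0,\dots,x_{k-1}$. We arrange that in $n$ steps it reads only the first $n$ bits of each oracle.

Let $s=(u_0,\dots,u_k)$ with $u_i\in L_i$. Let $K(s)$ be the set of formulas $a$ on which the algorithm halts within $|u_k|$ steps, when $n_i=|u_i|$ and all bits are read from $u_k$. For $k=0$, put $K(s)=\emptyset$. Define
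$$H(s)=\{q_i:i\le|u_0|\}\cup N(u_0)\cup\dots\cup N(u_k),\qquad D(s)=H(s)\setminus K(s).$$
For the empty sequence, both sets are empty.

Call $X$ *bounded* if it meets only finitely many $L_k$. For bounded $X$, put $P_0(X)=X\cap L_0$. As long as $P_i(X)$ is finite and nonempty, put
$$u_i=\max P_i(X),\qquad P_{i+1}(X)=(X\cap L_{i+1})\setminus N(u_i).$$
This stops at the first $k$ for which $P_k(X)$ is empty or infinite. The *trace* of $X$ is $(u_0,\dots,u_{k-1})$, and its *front* is $P_k(X)$.

**Definition 5.1.** For a finite set $B$ with trace $s$, let $\mathcal F(B)=B\cup D(s)$.

**Lemma 5.3.** *The operation $\mathcal F$ is computable and strongly cumulative.*

**Proof.** Computability is clear. Suppose $B\subseteq\mathcal F(B')$, and the traces of $B$ and $B'$ share their first $i$ entries. The formulas that $\mathcal F$ adds to $B'$ in $L_i$ lie in $N(u_{i-1})$, and there are none if $i=0$. Hence $P_i(B)\subseteq P_i(B')$. It follows that the trace of $B$ is lexicographically at most that of $B'$, a proper initial segment counting as smaller.

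Along a cycle $B_i\subseteq\mathcal F(B_{i+1})$, all the traces therefore equal one sequence $s$. Then $\mathcal F(B_i)=B_i\cup D(s)\subseteq\mathcal F(B_{i+1})$ for every $i$, so these sets are equal. ∎

For the rest of this section, the $\mathcal C_\alpha$ are those of $\mathcal F$.

**Lemma 5.4.** *Let $X$ be bounded, with trace $s$ of length $k$ and front $P$.*

1. *Let $Z$ be bounded and contain the entries of $s$. If $Z\cap L_i\subseteq X\cup H(s)$ for all $i\le k$, then the trace of $Z$ begins with $s$, and $P_k(Z)=Z\cap P$.*
2. *If $P$ is empty, then $\mathcal C_\alpha(X)=X\cup D(s)$ for all $\alpha$.*

**Proof.** For item 1, induction on $i\le k$ gives $P_i(Z)=Z\cap P_i(X)$. For $i<k$, this set contains $\max P_i(X)$.

For item 2, let $A$ be the set of entries of $s$. By item 1, every $Z$ with $A\subseteq Z\subseteq X\cup D(s)$ has trace $s$ and empty front. This gives the claim for $\alpha=0$. At a successor stage, the induction hypothesis for these $Z$ shows that $A$ is a witness for every member of $D(s)$. Limit stages are immediate. ∎

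### 5.5 Regular sets

Let $P\subseteq L_k$ be infinite and $\bar x\in(2^\omega)^{k+1}$. We call $\bar x$ a *limit point* of $P$ if each truncation of $\bar x$ is a truncation of infinitely many members of $P$. If this holds with "almost all" in place of "infinitely many", $P$ *converges* to $\bar x$. By König's lemma, every infinite subset of $L_k$ has an infinite convergent subset.

Let $N(P)$ be the set of formulas that belong to $N(u)$ for almost all $u\in P$. If $P$ converges to $\bar x$, then $N(P)=N(\bar x)$. Conversely, suppose $N(P)$ is infinite. Then there are arbitrarily long tuples that are truncations of almost all members of $P$, so $P$ converges.

**Definition 5.2.** A bounded set $X$ with trace $s=(u_0,\dots,u_{k-1})$ and infinite front $P$ is *regular of depth $k$* if

1. either $k=0$, or $P\subseteq N(\bar x')$ for some $\bar x'\in(2^\omega)^k$; and
2. $X\cap L_{k+1}\subseteq N(P)$, and $X$ does not meet $L_j$ for $j>k+1$.

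The *configurations of $X$* are the tuples $(|u_0|,\dots,|u_{k-1}|;\bar x)$, where $\bar x$ is a limit point of $P$. If $P$ converges, there is just one, and $X$ is *focused* on it.

For such $X$, let $H(X)$ be the set of formulas that belong to $H(s^\frown u)$ for almost all $u\in P$. Thus $H(X)=H(s)\cup N(P)$ if $k\ge1$, and $H(X)=\{q_0,q_1,\dots\}\cup N(P)$ if $k=0$. Fix a finite set $A_X\subseteq X$ consisting of the entries of $s$ and one member of $P$.

**Lemma 5.5.** *Let $X$ be regular as above. Then $\mathcal C_0(X)\subseteq X\cup H(X)$. Every $Z$ with $A_X\subseteq Z\subseteq X\cup H(X)$ satisfies $Z\cap L_{k+1}\subseteq N(P)$ and is of one of three types.*

1. *$Z\cap P$ is infinite. Then $Z$ is regular of depth $k$, its configurations are configurations of $X$, and $H(X)\subseteq H(Z)$.*
2. *$Z\cap P$ is finite, with maximum $u$, and $Z\cap L_{k+1}$ is finite. Then $Z$ has empty front. Its trace is $s^\frown u$, or $s^\frown u^\frown v$ with $v\in N(P)\setminus N(u)$.*
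3. *$Z\cap P$ is finite, with maximum $u$, and $Z\cap L_{k+1}$ is infinite. Then $X$ is focused on some $c$. The set $Z$ is regular of depth $k+1$, has trace $s^\frown u$, and does not meet $L_{k+2}$. Its configurations have the form $c^\frown(|u|,y)$.*

**Proof.** The set $Z$ meets $L_{k+1}$ inside $N(P)$ and meets no higher level. By Lemma 5.4, its trace begins with $s$, and $P_k(Z)=Z\cap P\ne\emptyset$. Type 1 now follows from $N(P)\subseteq N(Z\cap P)$, and type 2 from the definition of the trace. In type 3, $N(P)$ is infinite, so $P$ converges to some $\bar x$. The front of $Z$ is then an infinite subset of $N(\bar x)$, and its limit points have the form $(\bar x,y)$.

Finally, let $a\in\mathcal C_0(X)$ have a witness $A\supseteq A_X$. For almost all $u\in P$, the tuple $u$ exceeds every member of $A\cap P$, and $A\cap L_{k+1}\subseteq N(u)$. Then $A\cup\{u\}$ has trace $s^\frown u$, so $a\in X\cup H(s^\frown u)$. Hence $a\in X\cup H(X)$. ∎

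### 5.6 The iteration on regular sets

The next definition lists the only ways in which we want a formula to be lost.

**Definition 5.3.** An ordinal $\alpha$ is *sound* if the following holds. For every regular $X$ of depth $k$ and every $a\in H(X)\setminus\mathcal C_\alpha(X)$, some configuration $c$ of $X$ satisfies (a) or (b).

- (a) $a\in\mathrm{sig}(c)$ and $\pi(c)\le\alpha+1$. Moreover, $c$ is a clock configuration, or $c$ is true, or $X\cap G_{k+1}$ is infinite.
- (b) $a\in G_{k+1}$ and $c$ has a true child.

The last alternative in (a) is needed because premises are never lost. We first show that the intended losses take place as long as no others do.

**Lemma 5.6.** *Suppose all ordinals below $\alpha$ are sound, and $X$ is focused on a configuration $c$ of depth $k$.*

1. *If $c$ is a clock configuration and $\pi(c)+1\le\alpha$, then $\mathrm{sig}(c)\cap\mathcal C_\alpha(X)\subseteq X$.*
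2. *If $c$ is true and $\pi(c)+2\le\alpha$, then $\mathrm{sig}(c)\cap\mathcal C_\alpha(X)\subseteq X$.*
3. *If $c$ has a true child $d$ and $\pi(d)+3\le\alpha$, then $G_{k+1}\cap\mathcal C_\alpha(X)\subseteq X$.*

**Proof.** Let $X$ have trace $s$ and front $P$, converging to $\bar x$. For $A_X\subseteq A\subseteq_fX$ and a real $y$, let $Z(A,y)$ consist of $A$ and all truncations of $(\bar x,y)$. This set is of type 3 and is focused on a child $c^\frown(n,y)$.

Since $\mathrm{sig}(c)$ does not meet $L_{k+1}$, soundness gives, for every $\gamma<\alpha$:
$$Z(A,y)\subseteq\mathcal C_\gamma(X)\quad\text{if $y$ begins with $0$, or if $c$ has no true child.}\tag{2}$$
Under the hypothesis of (2), if $a\notin\mathcal C_\gamma(Z(A,y))$ for every $A$, then $a\notin\mathcal C_{\gamma+1}(X)$.

We prove item 1 by induction on $\pi(c)$. Let $a\in\mathrm{sig}(c)\setminus X$. If $c$ rings, then $a\in K(s^\frown u)$ for almost all $u\in P$. For any $A$ as above and almost all $u$, the set $A\cup\{u\}$ has trace $s^\frown u$, so $a\notin\mathcal F(A\cup\{u\})$. Hence $a\notin\mathcal C_0(X)$.

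If $\pi(c)>0$, take $\gamma=\pi(c)$ and $y=0^\omega$. The set $Z(A,y)$ does not contain $a$. It is focused on a clock configuration with the same signal and smaller delay. By induction, $a\notin\mathcal C_\gamma(Z(A,y))$, and we conclude by (2).

For item 2, let $a\in\mathrm{sig}(c)\setminus X$, and take $\gamma=\pi(c)+1$ and $y=1^\omega$. The set $Z(A,y)$ does not contain $a$. It is focused on a clock configuration with the delay and signal of $c$. By item 1, $a\notin\mathcal C_\gamma(Z(A,y))$. As $c$ has no true child, (2) applies.

For item 3, let $a\in G_{k+1}\setminus X$. Take $\gamma=\pi(d)+2$, and let $y$ be the last real of $d$. Since $y$ begins with $0$, we have $a\notin Z(A,y)$, and (2) applies. By Lemma 5.2, $Z(A,y)$ is focused on a true configuration with delay $\pi(d)$ and signal $G_{k+1}$. By item 2, $a\notin\mathcal C_\gamma(Z(A,y))$. ∎

**Lemma 5.7.** *Every ordinal is sound.*

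**Proof.** We use induction on $\alpha$. The limit case is immediate, so let $\alpha=0$ or $\alpha=\beta+1$. Let $X$ be regular of depth $k$, with trace $s$ and front $P$, and let $a\in H(X)\setminus\mathcal C_\alpha(X)$. In the successor case we shall use the following observation twice.

> (†) Suppose $X$ is focused on a game configuration $c$ with $\pi(c)\le\beta+1$, and $\mathcal C_\beta(X)\cap G_{k+1}$ is infinite. Then $c$ is true or $X\cap G_{k+1}$ is infinite.

Indeed, if $c$ is not true, it has a true child $d$ with $\pi(d)+4\le\beta+1$. Then $\pi(d)+3\le\beta$, and item 3 of Lemma 5.6 applies.

Choose increasing finite sets $A_m\supseteq A_X$ with union $X$. None of them is a witness for $a$. If $\alpha=0$, there are therefore sets $Z_m$ with $A_m\subseteq Z_m\subseteq_fX$ and $a\notin\mathcal F(Z_m)$. If $\alpha=\beta+1$, there are sets $Z_m$ with $A_m\subseteq Z_m\subseteq\mathcal C_\beta(X)$ and $a\notin\mathcal C_\beta(Z_m)$.

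Passing to a subsequence, we may assume that all $Z_m$ have the same type in Lemma 5.5. Only type 2 occurs if $\alpha=0$. For types 2 and 3, put $u^m=\max(Z_m\cap P)$. Then $|u^m|\to\infty$, so we may assume that $a\in H(s^\frown u^m)$ for all $m$.

*Type 1.* Apply the soundness of $\beta$ to $Z_0$. It gives a configuration $c$ of $Z_0$, and hence of $X$. This $c$ is as required, except possibly when it is a game configuration with $a\in\mathrm{sig}(c)$, $\pi(c)\le\beta+1$ and $Z_0\cap G_{k+1}$ infinite. In that case $N(P)$ is infinite, so $X$ is focused on $c$, and (†) gives (a).

*Type 2.* By Definition 5.1 or Lemma 5.4, we have $a\in K(s_m)$, where $s_m$ is the trace of $Z_m$.

Suppose first that $s_m=s^\frown u^m$ for infinitely many $m$. Then $k\ge1$, so $P\subseteq N(\bar x')$ for some $\bar x'$. A subsequence of these $u^m$ converges to a limit point $(\bar x',x_k)$. Let $c$ be the corresponding configuration of $X$. Far enough along the subsequence, every bit that the algorithm reads from $u^m$ agrees with $c$. So $c$ rings and $a\in\mathrm{sig}(c)$, which gives (a).

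Otherwise $s_m=s^\frown u^m{}^\frown v^m$ for infinitely many $m$, with $v^m\in N(P)\setminus N(u^m)$. A finite $N(P)$ would be included in $N(u^m)$ for large $m$. Hence $N(P)$ is infinite, and $X$ is focused on some $c$. Let $y_m$ be a real extending the last coordinate of $v^m$. Then $c^\frown(|u^m|,y_m)$ rings and has $a$ in its signal. By Lemma 5.2, $c$ is a clock configuration, $a\in\mathrm{sig}(c)$ and $\pi(c)\le1$. Again (a) holds.

*Type 3.* Here $X$ is focused on some $c$, and $a\in H(Z_m)$. Apply the soundness of $\beta$ to $Z_m$. We have $a\notin L_{k+2}$ and $Z_m\cap L_{k+2}=\emptyset$. We therefore obtain a child $d_m=c^\frown(|u^m|,y_m)$ with $a\in\mathrm{sig}(d_m)$ and $\pi(d_m)\le\beta+1$, which is true or is a clock configuration.

If some $d_m$ is true, then $a\in G_{k+1}$ and (b) holds. So suppose all $d_m$ are clock configurations. Then $a\in\mathrm{sig}(c)$.

If $c$ is a clock configuration, Lemma 5.2 gives $\pi(c)\le\beta+2=\alpha+1$, and (a) holds. If $c$ is a game configuration, then $\pi(c)=\pi(d_m)\le\beta+1$, and $y_m$ begins with $1$. Since $d_m$ is a configuration of $Z_m$, the set $Z_m\cap G_{k+1}$ is infinite. Now (†) gives (a). ∎

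**Theorem 5.1.** *Let $X$ be an infinite subset of $L_0$.*

1. *If $q_i\notin\mathcal C_\alpha(X)$, then $X$ has a limit point $\langle i,\langle j,z\rangle\rangle$ such that $z$ is true and $w(z)\le\alpha+1$.*
2. *If $X$ has a limit point $\langle i,\langle j,z\rangle\rangle$ with $z$ true, then $q_i\notin\mathcal C_{w(z)+3}(X)$.*

**Proof.** The set $X$ is regular of depth $0$ and does not meet $G_1$. All its configurations are game configurations, and $q_i\in H(X)$. Item 1 is therefore an instance of Lemma 5.7.

For item 2, choose $P\subseteq X$ converging to the given point. For every $A\subseteq_fX$, the set $A\cup P$ is focused on a true configuration with signal $\{q_i\}$. By Lemmas 5.6 and 5.7, $q_i\notin\mathcal C_{w(z)+2}(A\cup P)$. Since $A\cup P\subseteq X$, no $A$ is a witness for $q_i$ at the next stage. ∎

## 6 Lower bounds

Let $\mathcal F^*$ be the translation, given in Appendix A, of the operation of Definition 5.1. By Lemma A.1, it is a computable, strongly cumulative finitary operation on classical propositional calculus. Its stages $\mathcal C^*_\alpha$ satisfy
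$$a^*\in\mathcal C_\alpha^*(X^*)\iff a\in\mathcal C_\alpha(X).$$

**Theorem 6.1.** *For every real $r$ there is a set $Y$ of propositional formulas, recursive in $r$, such that the complement of $\mathcal C^*_\omega(Y)$ is recursively isomorphic to $J(r)$.*

**Proof.** A halting computation with oracle $\mathrm{Th}(r)$ uses finitely many answers, and their correctness is expressed by one sentence. So there is a computable array of sentences $\varphi_{ij}$ such that $i\in J(r)$ iff some $\varphi_{ij}$ holds. Let $z_{ij}$ be their codes from Lemma 5.1.

Let $X$ be the set of all truncations of the reals $\langle i,\langle j,z_{ij}\rangle\rangle$. It is recursive in $r$. Its limit points are these reals, the reals $\langle i,0^\omega\rangle$, and $0^\omega$. All $z_{ij}$ have finite weight, so Theorem 5.1 gives
$$q_i\notin\mathcal C_\omega(X)\iff i\in J(r).$$

Put $Y=X^*$. The map $i\mapsto q_i^*$ is a one-one reduction of $J(r)$ to the complement of $\mathcal C_\omega^*(Y)$. Theorem 4.2 gives a one-one reduction in the other direction. We conclude by Myhill's isomorphism theorem. ∎

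**Corollary 6.1.** *For every sentence $\varphi$ of second-order arithmetic there is a decidable set $Y$ such that ZFC proves that $q_0^*\in\mathcal C^*_\omega(Y)$ iff $\varphi$. If ZFC is consistent, there is thus a decidable $Y$ for which ZFC neither proves nor refutes $q_0^*\in\mathcal C^*_\omega(Y)$.*

**Proof.** Let $z$ be the computable code of $\neg\varphi$. Take $Y=X^*$, where $X$ consists of the truncations of $\langle0,\langle0,z\rangle\rangle$. The equivalence follows from Theorem 5.1, which was proved in ZFC. For the second claim, let $\varphi$ say that every real is constructible. This is a sentence of second-order arithmetic, and it is independent of ZFC by the theorems of Gödel and Cohen [9]. ∎

**Theorem 6.2.**

1. *For every countable $\alpha$, $\mathcal C^*_{\alpha+1}\ne\mathcal C^*_\alpha$. The iteration therefore stops exactly at $\omega_1$.*
2. *A set $R\subseteq2^\omega$ is $\sigma$-projective iff $R=\{r:q_0^*\in\mathcal C^*_\alpha(Y_r)\}$ for some countable $\alpha$ and some continuous map $r\mapsto Y_r$.*
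3. *The operation $\mathcal C^*_{\omega_1}$ is not $\sigma$-projective.*

**Proof.** For a code $z$, let $X_z$ be the set of truncations of $\langle0,\langle0,z\rangle\rangle$.

For item 1, take a true $z$ with $w(z)>\alpha+1$. By Theorem 5.1, $q_0$ belongs to $\mathcal C_\alpha(X_z)$ and is lost later. So the iteration has not stopped at $\alpha$. It stops at $\omega_1$ by Theorem 4.1.

In item 2, the "if" direction follows from Theorem 4.1. For the converse, apply item 2 of Lemma 5.1 to the complement of $R$, and put $Y_r=X_{z_r}^*$. By Theorem 5.1, the equation holds for every $\alpha\ge w(z_r)+3$.

In particular it holds for $\alpha=\omega_1$. Item 3 now follows from Lemma 3.1. ∎

## 7 The grounded extension

### 7.1 Definition and first properties

In this subsection the language is arbitrary, and $\mathcal F$ is any cumulative finitary operation. We borrow Van Gelder's alternating fixpoint [17]. For logic programs it yields the well-founded semantics, whose cumulativity was studied by Dix [5].

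For a theory $U\supseteq X$, put
$$\Phi_X(U)=\bigcup_{A\subseteq_fX}\ \bigcap_{B\subseteq_fU}\mathcal F(A,B).$$
The inner intersections are theories that contain $A$ and increase with $A$. By compactness, $\Phi_X(U)$ is a theory containing $X$. The map $\Phi_X$ reverses inclusions, so $\Phi_X^2$ is monotone on the complete lattice of theories containing $X$.

**Definition 7.1.** The *grounded extension* $\mathcal W$ of $\mathcal F$ sends $X$ to the least fixed point of $\Phi_X^2$. We put $\mathcal V(X)=\Phi_X(\mathcal W(X))$.

**Lemma 7.1.** *We have $\mathcal C_0(X)=\Phi_X(Cn(X))$ and $\mathcal C_1(X)=\Phi_X^2(Cn(X))$. Moreover,*
$$\mathcal C_1\subseteq\mathcal W\subseteq\mathcal V\subseteq\mathcal C_0.$$

**Proof.** The first equation is Definition 3.1. For the second, let $A\subseteq_fX$, and suppose $a\in\mathcal F(A,B)$ for all $B\subseteq_f\mathcal C_0(X)$. If $A\subseteq Z\subseteq\mathcal C_0(X)$, then $Cn(Z)\subseteq\mathcal C_0(X)$, so $a\in\mathcal C_0(Z)$. Thus $a\in\mathcal C_1(X)$. The reverse inclusion follows by taking $Z$ finite in the definition of the transform.

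Since $Cn(X)\subseteq\mathcal W(X)$, applying $\Phi_X$ and $\Phi_X^2$ gives the two outer inclusions. The middle one holds because $\mathcal V(X)$ is also a fixed point of $\Phi_X^2$. ∎

**Lemma 7.2.** *Let $X\subseteq Z\subseteq\mathcal W(X)$, and let $U\supseteq Z$ be a theory. Then $\Phi_X(U)\subseteq\Phi_Z(U)$, with equality if $U\subseteq\mathcal V(X)$.*

**Proof.** The inclusion is clear. Let $U\subseteq\mathcal V(X)$ and $A\subseteq_fZ$, and suppose $a\in\mathcal F(A,B)$ for all $B\subseteq_fU$. We have $A\subseteq\mathcal W(X)=\Phi_X(\mathcal V(X))$. So there is $A'\subseteq_fX$ with $A\subseteq\mathcal F(A',B)$ for all $B\subseteq_f\mathcal V(X)$. For $B\subseteq_fU$, cumulativity gives $\mathcal F(A',B)=\mathcal F(A,A',B)$, and this set contains $a$. Hence $a\in\Phi_X(U)$. ∎

**Theorem 7.1.** *In every language, $\mathcal W$ is a cumulative extension of $\mathcal F$. It is the least operation that contains $\mathcal C_1$ and satisfies Cut. If $\mathcal C_0=\mathcal C_1$, it equals the canonical extension. Every cumulative $\mathcal D$ with $\mathcal C_1\subseteq\mathcal D\subseteq\mathcal C_0$ satisfies $\mathcal W\subseteq\mathcal D\subseteq\mathcal V$.*

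**Proof.** Clearly $\mathcal W$ is supraclassical. For finite $X$, we have $\mathcal C_0(X)=\mathcal F(X)$, and cumulativity gives $\mathcal F(X)\subseteq\Phi_X(\mathcal F(X))=\mathcal C_1(X)$. By Lemma 7.1, $\mathcal W$ extends $\mathcal F$. The same lemma shows that $\mathcal W=\mathcal C_\omega$ if $\mathcal C_0=\mathcal C_1$.

Let $X\subseteq Z\subseteq\mathcal W(X)$. By Lemma 7.2, $\Phi_Z$ exchanges $\mathcal W(X)$ and $\mathcal V(X)$. Hence $\mathcal W(Z)\subseteq\mathcal W(X)$. Applying the lemma again, we get
$$\Phi_X^2(\mathcal W(Z))=\Phi_X(\Phi_Z(\mathcal W(Z)))\subseteq\Phi_Z^2(\mathcal W(Z))=\mathcal W(Z).$$
The least fixed point is also the least prefixed point, so $\mathcal W(X)\subseteq\mathcal W(Z)$. Thus $\mathcal W$ is cumulative.

Now let $\mathcal D\supseteq\mathcal C_1$ satisfy Cut. The theory $\mathcal W(X)$ is reached from $Cn(X)$ by iterating $\Phi_X^2$ and taking unions at limits. We show that every stage $U$ is included in $\mathcal D(X)$. Only the successor step needs an argument. If $U\subseteq\mathcal D(X)$, then Lemmas 7.1 and 7.2 and Cut give
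$$\Phi_X^2(U)\subseteq\Phi_U^2(U)=\mathcal C_1(U)\subseteq\mathcal D(U)\subseteq\mathcal D(X).$$
So $\mathcal W\subseteq\mathcal D$.

If $\mathcal D$ is also cumulative and contained in $\mathcal C_0$, then
$$\mathcal D(X)=\mathcal D(\mathcal W(X))\subseteq\mathcal C_0(\mathcal W(X))=\mathcal V(X),$$
where the last equality is Lemma 7.2. ∎

### 7.2 Complexity

The lower bound below uses the standard encoding of well-foundedness by a game on a tree, as in [3].

**Theorem 7.2.** *In classical propositional calculus:*

1. *If $\mathcal F$ is cumulative and decidable, the relation $a\in\mathcal W(X)$ is $\Pi^1_1$.*
2. *There is a computable, strongly cumulative finitary operation for which no cumulative operation between $\mathcal C_1$ and $\mathcal C_0$ is Borel, and for which $\{X:a\in\mathcal W(X)\}$ is $\Pi^1_1$-complete for some $a$.*

**Proof.** For item 1, $a\in\mathcal W(X)$ iff $a$ belongs to every theory $U\supseteq X$ with $\Phi_X^2(U)\subseteq U$. The condition on $U$ is arithmetical.

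For item 2, we start with the bare language whose formulas are the nonempty binary strings and the pairs $(t,n)\in\omega^{<\omega}\times\omega$. Fix computable enumerations of the nodes $t$ and of the pairs. For finite $B$, let $\sigma$ be the greatest string in $B$, ordered by length first, or the empty string if there is none. Let $N_\sigma$ consist of the first $|\sigma|$ pairs. Define $\mathcal G(B)$ by adding to $B$ every $(t,n)\in N_\sigma$ such that

- $\sigma$ has a $1$ at the place of $t$, and
- $B\setminus N_\sigma$ contains no pair $(t^\frown i,m)$.

Along a cycle $B_i\subseteq\mathcal G(B_{i+1})$, all sets contain the same strings, and hence the same pairs outside $N_\sigma$. The same formulas are therefore added to each of them. So $\mathcal G$ is strongly cumulative, and it is computable.

For a tree $T$, let $X_T$ be the set of nonempty initial segments of its characteristic sequence. For $S\subseteq T$, let $S^\flat$ be the set of nodes of $T$ with no child in $S$. We claim that
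$$\Phi_{X_T}\big(X_T\cup(S\times\omega)\big)=X_T\cup(S^\flat\times\omega).\tag{3}$$
Only pairs in $T\times\omega$ are ever added to subsets of $X_T$. If $t\in S^\flat$, any $A\subseteq_fX_T$ containing a long enough string puts $(t,n)$ in the left-hand side. If $t^\frown i\in S$, then for any $A$ and large $m$, the pair $(t,n)$ is not in $\mathcal G(A\cup\{(t^\frown i,m)\})$. This proves (3).

It follows that $\mathcal W(X_T)=X_T\cup(S\times\omega)$ and $\mathcal V(X_T)=X_T\cup(S^\flat\times\omega)$, where $S$ is the least solution of $S^{\flat\flat}=S$. Let $a=(\emptyset,0)$.

Suppose $T$ is nonempty and well-founded. Call a node *good* if it has no good child. By induction on rank, $S$ and $S^\flat$ both consist of the good nodes. By Theorem 7.1, any cumulative $\mathcal D$ between $\mathcal C_1$ and $\mathcal C_0$ has $a\in\mathcal D(X_T)$ iff the root of $T$ is good.

For every Borel $R\subseteq2^\omega$ there is a continuous map $r\mapsto T_r$ into such trees with $r\in R$ iff the root of $T_r$ is good. For clopen $R$, use trees with one or two nodes. Placing trees under a new root then gives the complement of a countable union, and this generates all Borel sets. By Lemma 3.1, $\mathcal D$ is not Borel.

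Next, given a nonempty tree $T_0$, let $T$ consist of the initial segments of the sequences $(i_1,0,\dots,i_k,0)$ with $(i_1,\dots,i_k)\in T_0$. For any $S\subseteq T$, a node of even length is in $S^{\flat\flat}$ iff all its grandchildren are in $S$. Hence $a\in\mathcal W(X_T)$ iff $T_0$ is well-founded, which is a $\Pi^1_1$-complete condition.

Finally, pass to $\mathcal G^*$, using Lemmas A.1 and A.2. A Borel cumulative $\mathcal D$ between $\mathcal C_1^*$ and $\mathcal C_0^*$ would give a Borel cumulative $\mathcal D^\circ$ between $\mathcal C_1$ and $\mathcal C_0$, which is impossible. Let $\widetilde{\mathcal W}$ be the grounded extension of $\mathcal G^*$. The minimality in Theorem 7.1 gives $\mathcal W\subseteq\widetilde{\mathcal W}^\circ$ and $\widetilde{\mathcal W}\subseteq\mathcal W^*$. So $\widetilde{\mathcal W}^\circ=\mathcal W$, and completeness transfers as well. ∎

## 8 Conclusions and further work

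For decidable propositional operations and decidable premises, the canonical extension is $\Sigma^0_2$ under distributivity. Under strong cumulativity alone, it can be strictly harder than true second-order arithmetic. Continuing the iteration to its fixed point can take $\omega_1$ steps and leave the $\sigma$-projective sets. The grounded extension restores cumulativity at the level $\Pi^1_1$, and it is the canonical extension in the distributive case.

Our operation was built for the purpose. We do not know whether the same complexity arises from a familiar formalism, such as infinite Poole systems with constraints. We have also not determined the exact complexity of each finite stage $\mathcal C_n$, since our clocks spend four stages on each quantifier.

## Appendix A. Passing to classical propositional calculus

Identify a countably infinite bare language with $\omega$, computably in our examples. Put
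$$e_i=\neg p_0\wedge\dots\wedge\neg p_{i-1}\wedge p_i,\qquad i^*=\neg e_i,\qquad S^*=\{i^*:i\in S\}.$$
Let $o$ be the valuation that makes every variable false. It satisfies no $e_i$, and every other valuation satisfies exactly one. A set $X$ of propositional formulas is *proper* if $o$ satisfies it. Define
$$X^\circ=\{i:i^*\in Cn(X)\},\qquad I(X,a)=\{i:X\cup\{\neg a,e_i\}\text{ is consistent}\}.$$
Three facts follow by looking at valuations.

- (A1) We have $\emptyset^\circ=\emptyset$ and $(X\cup S^*)^\circ=X^\circ\cup S$. The set $X\cup S^*$ is proper iff $X$ is.
- (A2) For proper $X$, $a\in Cn(X,S^*)$ iff $o\models a$ and $I(X,a)\subseteq S$.
- (A3) If $o\models a$, then $e_i$ entails $a$ whenever $i$ exceeds the indices of the variables of $a$. So $I(X,a)$ is finite. Likewise, for finite proper $A$, the set $A^\circ$ is finite and computable from $A$.

For a supraclassical operation $\mathcal C$ on the bare language, finitary or not, define
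$$\mathcal C^*(X)=\begin{cases}Cn\big(X,\mathcal C(X^\circ)^*\big)&\text{if $X$ is proper,}\\ Cn(X)&\text{otherwise.}\end{cases}$$
For a propositional operation $\mathcal D$, put $\mathcal D^\circ(S)=\mathcal D(S^*)^\circ$. Both translations preserve inclusion. By (A1), $\mathcal C^*(X)^\circ=\mathcal C(X^\circ)$ for proper $X$, and so $(\mathcal C^*)^\circ=\mathcal C$.

**Lemma A.1.** *Let $\mathcal F$ be a strongly cumulative finitary operation on the bare language, with stages $\mathcal C_\alpha$. Then $\mathcal F^*$ is strongly cumulative, and it is computable if $\mathcal F$ is. Its stage $\alpha$ is $\mathcal C_\alpha^*$, for every $\alpha$.*

**Proof.** Computability follows from (A3). In a cycle $A_i\subseteq\mathcal F^*(A_{i+1})$, either all the sets are proper or none is. If none is, they are logically equivalent. If all are, then $A_i^\circ\subseteq\mathcal F(A_{i+1}^\circ)$, so the sets $\mathcal F(A_i^\circ)$ coincide. Then $\mathcal F^*(A_i)\subseteq\mathcal F^*(A_{i+1})$ for every $i$. This proves strong cumulativity.

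By (A2), the translation commutes with intersections, which handles limit stages. For successor stages we show that $(\mathcal C^*)'=(\mathcal C')^*$. At an improper $X$, both sides are $Cn(X)$. Let $X$ be proper. Both sides are then satisfied by $o$, so we need only consider formulas $a$ with $o\models a$.

Suppose $a\in(\mathcal C')^*(X)$. Then $I(X,a)$ is a finite subset of $\mathcal C'(X^\circ)$, so its members have a common witness $S\subseteq_fX^\circ$. By compactness and the finiteness of $I(\emptyset,a)$, there is $A\subseteq_fX$ with $S\subseteq A^\circ$ and $I(A,a)=I(X,a)$. Let $A\subseteq Z\subseteq\mathcal C^*(X)$. Then $Z$ is proper and $S\subseteq Z^\circ\subseteq\mathcal C(X^\circ)$. Hence
$$I(Z,a)\subseteq I(A,a)=I(X,a)\subseteq\mathcal C(Z^\circ),$$
and $a\in\mathcal C^*(Z)$. So $A$ is a witness for $a\in(\mathcal C^*)'(X)$.

Conversely, let $A$ be such a witness, and let $A^\circ\subseteq R\subseteq\mathcal C(X^\circ)$. The set $Z=A\cup R^*$ is included in $\mathcal C^*(X)$, and $Z^\circ=R$. So $a\in\mathcal C^*(Z)=Cn(A,\mathcal C(R)^*)$, and
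$$I(X,a)\subseteq I(A,a)\subseteq\mathcal C(R).$$
The finite set $A^\circ$ is thus a witness for every member of $I(X,a)$. Hence $a\in(\mathcal C')^*(X)$.

For stage $0$ and proper $X$, repeat these two arguments with $\mathcal F$ in place of $\mathcal C$. Now $Z$ ranges over finite subsets of $Cn(X)$, and $R$ over finite subsets of $X^\circ$. For improper $X$, every finite subset of $X$ is included in an improper finite subset, so stage $0$ gives $Cn(X)$. ∎

**Lemma A.2.** *If a supraclassical $\mathcal C$ satisfies Cut, so does $\mathcal C^*$. If $\mathcal D$ is cumulative, so is $\mathcal D^\circ$.*

**Proof.** Let $X\subseteq Z\subseteq\mathcal C^*(X)$. If $X$ is improper, then $Cn(Z)=Cn(X)$. Otherwise $Z$ is proper and $X^\circ\subseteq Z^\circ\subseteq\mathcal C(X^\circ)$, so $\mathcal C(Z^\circ)\subseteq\mathcal C(X^\circ)$. In both cases $\mathcal C^*(Z)\subseteq\mathcal C^*(X)$.

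Clearly $S\subseteq\mathcal D^\circ(S)$. If $S\subseteq R\subseteq\mathcal D^\circ(S)$, then $S^*\subseteq R^*\subseteq\mathcal D(S^*)$, and so $\mathcal D(R^*)=\mathcal D(S^*)$. ∎
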